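\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\floatname{algorithm}{Procedure}
\newcommand{\MMS}{{\tt MMS}}

\begin{document}

\title{A Short Proof for the Fair Division of Hereditary Set Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Li and Vetta proved that, when valuations are additive on the feasible sets of a common hereditary set system, a greedy procedure gives every agent at least $\frac{4}{11}$ of its maximin share. We prove this theorem in half a page by counting item weights in two ways. The proof also covers the polynomial time version of the procedure, which uses valuation oracles. A small change to the weights raises the guarantee to $\frac{10}{27}$, and an example shows that this constant is tight for the procedure under worst-case tie-breaking.
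\end{abstract}

\section{Introduction}
Suppose that $m$ indivisible items are to be shared by $n$ agents. How much can each agent fairly ask for? Budish~\cite{Bud11} proposed the {\em maximin share}: the value an agent can secure by splitting the items into $n$ bundles and keeping the worst. Kurokawa, Procaccia and Wang~\cite{KPW18} showed that, for additive valuations, these shares cannot always be met simultaneously, but two thirds of them can. Ghodsi et al.~\cite{GHS18} obtained the fraction $\frac15$ for fractionally subadditive valuations.

Li and Vetta~\cite{LV} studied an intermediate class, in which values add up only on the feasible sets of a hereditary set system. Their procedure repeatedly hands out a smallest bundle that satisfies some remaining agent. Their main theorem is that it guarantees $\frac4{11}$ of the maximin share.\footnote{We follow the arXiv version of~\cite{LV} that states $\frac4{11}$ and acknowledges an error in an earlier version. The journal version states $\frac{11}{30}$. Theorem~\ref{thm:improved} implies that bound too.} The proof decomposes an auxiliary graph to select some parts of a maximin partition, tracks the laxity, superfluity and excess of these parts, and amortizes value within bundles of size three. They also show that the guarantee of the procedure is at most $\frac{40}{107}$, and ask for its exact value.

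Hummel~\cite{Hum25} later obtained better constants with different algorithms. His proof that the fraction $\frac12$ is attainable builds on the lone divider method and the envy-free matching theorem of Aigner-Horev and Segal-Halevi~\cite{AS}, and a further argument gives $\frac25$ in polynomial time with valuation oracles. These results do not analyse the greedy procedure.

\subsection{Our Results.}
Our main contribution is the proof of the Li--Vetta theorem in Section~\ref{sec:model}. We weight the allocated items so that every bundle weighs at most $6$, while every maximin part of an unserved agent weighs at least $6$. There are fewer bundles than parts, so no such agent exists. The argument needs no graph, matching theorem or reduction to a smaller instance, and it invokes no earlier result.

The remaining sections are supplements. Section~\ref{sec:lower} adjusts the weights to obtain $\frac{10}{27}$, and Section~\ref{sec:upper} gives a matching example under worst-case tie-breaking. This answers the question of Li and Vetta. Section~\ref{sec:fast} derives the polynomial time guarantee, given valuation oracles.

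Weighting arguments are classical in bin packing, and the weights of Section~\ref{sec:lower} are adapted from the $\frac{17}{10}$ analysis of First Fit~\cite{GGU72,JDU74}. The closest use of the method that we know is due to Qin~\cite{Qin26}, who proves a tight $\frac{10}{17}$ maximin share guarantee for additive valuations under envy-freeness up to any good (EFX). Lemma~\ref{lem:facts}(a) below is an EFX condition, and the counting inequality behind Section~\ref{sec:lower} is in substance Qin's, proved here with different, piecewise linear, weights. The constant $\frac{10}{27}$ was also obtained by Ben Uziahu and Feige~\cite{BF23} for submodular valuations, using a bidding game. The valuations considered here need not be submodular.

\section{The Hereditary Maximin Share Problem}\label{sec:model}
We recall the model and the procedure, and then prove the main theorem.

\subsection{The Model.}
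Let $I$ be a set of $n$ agents and $J$ a set of $m$ items. A nonempty family $\mathcal F$ of subsets of $J$, common to all agents, specifies the {\em feasible} sets. It is {\em hereditary}: every subset of a feasible set is feasible. Agent $i$ has a value $v_{i,j}\ge0$ for each item $j$, and values a set $S\subseteq J$ at
$$v_i(S)\ =\ \max_{T\subseteq S,\ T\in\mathcal F}\ \sum_{j\in T}v_{i,j}.$$
Thus $v_i$ is monotone, and it is additive on feasible sets. The {\em maximin share} $\MMS(i)$ is the maximum of $\min_k v_i(P_k)$ over all partitions of $J$ into $n$ possibly empty parts $P_1,\dots,P_n$.

\subsection{The Algorithm.}
Agents whose maximin share is zero take the empty bundle and are set aside; shares are still defined using the original $n$. Every other agent $i$ has a {\em target} $t_i>0$. A set $S$ of remaining items is {\em acceptable} if $v_k(S)\ge t_k$ for some remaining agent $k$.

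\begin{algorithm}[h]
\caption{The Greedy Procedure}\label{proc}
\begin{algorithmic}
\WHILE{there is an acceptable set}
\STATE Choose an acceptable set $S$ that has no acceptable proper subset
\STATE Give $S$ to a remaining agent $k$ with $v_k(S)\ge t_k$, and remove both $k$ and $S$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The procedure of Li and Vetta is the special case in which $t_i=\alpha\cdot\MMS(i)$ and $S$ is always an acceptable set of minimum cardinality.\footnote{They first scale and lower the item values so that each part of a maximin partition is worth exactly $1$. The result is another instance of the model, with maximin shares equal to $1$, so our theorems apply with or without this step.} The allocation routine in their polynomial time algorithm is also a special case.

\subsection{A Short Analysis.}
Fix an agent $i$ with a target, and write $x_j=v_{i,j}$ and $x(S)=\sum_{j\in S}x_j$. We use only two observations about the procedure. Both also underlie the analysis in~\cite{LV}.

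\begin{lemma}\label{lem:facts}
Suppose that agent $i$ receives no bundle. Then:
\begin{itemize}
\item[(a)] $x(S\setminus\{j\})<t_i$ for every allocated bundle $S$ and every $j\in S$;
\item[(b)] there are $n$ disjoint sets $Q$ of allocated items, each with $x(Q)>\MMS(i)-t_i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The bundle $S$ has a feasible subset of the same value to its recipient, so by minimality $S$ is feasible. Hence $S\setminus\{j\}$ is feasible. It was not acceptable when $S$ was chosen, although $i$ remained.

(b) A maximin partition yields $n$ disjoint feasible sets $P$ with $x(P)\ge\MMS(i)$. At termination, the unallocated items of $P$ form a feasible set that is not acceptable, so their values sum to less than $t_i$. Let $Q$ be the rest of $P$.
\qed\end{proof}

\begin{theorem}[Li and Vetta]\label{thm:main}
In every run of Procedure~\ref{proc}, every agent $i$ with $t_i\le\frac4{11}\cdot\MMS(i)$ receives a bundle of value at least $t_i$.
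\end{theorem}
\begin{proof}
Suppose that $i$ receives no bundle. Scale its values and target so that $t_i=4$ and $\MMS(i)\ge11$. Call an allocated item {\em single}, {\em paired} or {\em ordinary} according as its bundle has one, two or more items, and give it the weight
$$w_j\ =\ \begin{cases}6&\text{if $j$ is single,}\\ 3&\text{if $j$ is paired,}\\ x_j&\text{if $j$ is ordinary.}\end{cases}$$

{\em Every allocated bundle $S$ weighs at most $6$.} This is clear if $|S|\le2$. Otherwise, deleting the least valuable item leaves value at least $\frac23x(S)$. By~(a) this is less than $4$, so $x(S)<6$.

{\em Every set $Q$ from (b) weighs at least $6$.} This is clear if $Q$ contains a single item or two paired items. If all its items are ordinary, it weighs $x(Q)>7$. In the remaining case $Q$ consists of ordinary items and one paired item, whose value is less than $4$ by~(a). Then $Q$ weighs more than $3+(7-4)=6$.

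There are $n$ disjoint sets $Q$ and at most $n-1$ bundles. So the total weight is at least $6n$ and at most $6(n-1)$, a contradiction.
\qed\end{proof}

\section{A Sharper Lower Bound}\label{sec:lower}
The estimate $x(S)<6$ above is nearly tight only when $S$ consists of three items, each worth about half the target. We can therefore do better by discounting the weights of the more valuable ordinary items.

\begin{theorem}\label{thm:improved}
In every run of Procedure~\ref{proc}, every agent $i$ with $t_i\le\frac{10}{27}\cdot\MMS(i)$ receives a bundle of value at least $t_i$.
\end{theorem}
\begin{proof}
Suppose that $i$ receives no bundle, and scale so that $t_i=10$ and $\MMS(i)\ge27$. Give single items weight $12$ and paired items weight $6$. Give an ordinary item $j$ weight $x_j-d_j$, where its {\em discount} is
$$d_j\ =\ \begin{cases}0&\text{if }x_j\le2,\\ (x_j-2)/3&\text{if }2<x_j<5,\\ 1&\text{if }x_j\ge5.\end{cases}$$
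Note that $0\le d_j\le x_j/5$, so all weights are nonnegative. As before, it suffices to show that every bundle weighs at most $12$ and every set $Q$ from Lemma~\ref{lem:facts}(b) weighs at least $12$.

Bundles of one or two items weigh exactly $12$. Let $S$ be a larger bundle, and let $y$ be the least value of an item in $S$. By Lemma~\ref{lem:facts}(a) we have $3y\le x(S)<10+y$, so $y<5$. Each item of $S$ therefore has discount at least $(y-2)/3$. Counting the discounts of three items shows that $S$ weighs less than $(10+y)-(y-2)=12$.

Now take a set $Q$, and recall that $x(Q)>17$. If $Q$ contains a single item or two paired items, we are done. If all its items are ordinary, it weighs at least $\frac45x(Q)>12$. Otherwise $Q$ consists of one paired item, of value less than $10$, and a set $R$ of ordinary items with $x(R)>7$. We must show that $R$ weighs at least $6$. If at most one item of $R$ has value above $2$, then $R$ weighs at least $x(R)-1>6$. If two or more do, the discounts in $R$ sum to at most $(x(R)-4)/3$, and $R$ weighs at least $(2x(R)+4)/3>6$.
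\qed\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}
We show that Theorem~\ref{thm:improved} is tight, even if bundles of minimum cardinality are chosen. As in the example of Li and Vetta, each maximin part contains one large item and many tiny items that will never be allocated. The items that are allocated perturb the proportions $1:\frac12:\frac15$, which are also extremal in~\cite{Qin26}.

\begin{theorem}\label{thm:upper}
Let $\frac{10}{27}<\alpha\le\frac{11}{27}$. There is an instance with identical agents on which some run of Procedure~\ref{proc}, with targets $\alpha\cdot\MMS(i)$ and always choosing an acceptable set of minimum cardinality, leaves an agent without a bundle.
\end{theorem}
\begin{proof}
Put $t=27\alpha$, so that $10<t\le11$. Let $u_k=2/4^k$, and choose $K\ge1$ with $10+2u_K<t$. A {\em part of type $u$} consists of the following items, whose values sum to $27$.
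\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
{\tt Class}&\ large\ &\ medium\ &\ small\ &\ tiny\ \\ \hline
\ {\tt Quantity}\ &$1$&$1$&$1$&$20$\\ \hline
{\tt Value}&$10$&$5+u$&$2-u$&$1/2$\\ \hline
\end{tabular}
\end{center}
Take $6\cdot10^k$ parts of type $u_k$ for $0\le k\le K$, and $12\cdot10^k$ parts of type $-u_k$ for $0\le k<K$. The parts are disjoint, and the number $n$ of agents equals the number of parts. Next, form disjoint {\em groups} of items.
\begin{itemize}
\item Split the large items into $n/2$ pairs.
\item Split the medium items into $n/3$ triples. For each $0\le k<K$, form $6\cdot10^k$ triples with values $5+u_k$, $5-u_k$, $5-u_k$. Split the remaining $6\cdot10^K$ medium items, all of value $5+u_K$, into triples arbitrarily.
\item For each $0\le k<K$, form $12\cdot10^k$ sextuples of small items, each with one item of value $2+u_k$ and five of value $2-u_{k+1}$. This uses every small item except the six of value $2-u_0=0$, so there are $n/6-1$ sextuples.
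\end{itemize}
There are $n-1$ groups in all, and each has total value at least $11\ge t$. Deleting a least valuable item from a group leaves value $10$ or $10+2u_K$; for sextuples this follows from $u_k=4u_{k+1}$. So every proper subset of a group has value less than $t$.

Declare a set feasible if it lies within a part or within a group. This system is hereditary. Each part is worth $27$ and the item values sum to $27n$, so every maximin share is $27$ and every target is $t$.

No item is acceptable alone, so the procedure may begin by allocating all the pairs. After this, any six or fewer remaining items from one part are worth at most $7+6\cdot\frac12<t$. Hence an acceptable set of at most six items contains a whole group, and the procedure may allocate all the triples and then all the sextuples. One agent remains, together with the tiny items and six items of value zero. A feasible set of these items is worth at most $10<t$, so that agent receives no bundle.
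\qed\end{proof}

\section{A Polynomial Time Implementation}\label{sec:fast}
Assume that each agent $i$ has a {\em valuation oracle} that returns $v_i(S)$ for any set $S$. We must find minimal acceptable sets, and choose the targets without knowing the maximin shares. We do both by the method of Li and Vetta. Their initial search through all sets of at most three items can be omitted, because our proofs use only minimality under inclusion.

\begin{theorem}\label{thm:fast}
Let $\alpha\in\{\frac4{11},\frac{10}{27}\}$ and let $0<\delta<1$ be rational. Given valuation oracles, an allocation in which every agent $i$ receives value at least $(1-\delta)\cdot\alpha\cdot\MMS(i)$ can be found with a number of queries and arithmetic operations polynomial in $n$, $m$ and $1/\delta$.
\end{theorem}
\begin{proof}
By monotonicity, an acceptable set exists exactly when the set of all remaining items is acceptable. In that case, scan this set once and delete each item whose removal leaves it acceptable. By monotonicity again, the result is minimal. A run of Procedure~\ref{proc} thus takes $O(n^2m)$ queries.

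Let $b_i$ be the $n$th largest of the numbers $v_i(\{j\})$, or zero if $m<n$. Then
$$b_i\ \le\ \MMS(i)\ \le\ m\cdot b_i,$$
because the best $n$ items can be placed in different parts, while some part of every partition avoids the best $n-1$. Set aside the agents with $b_i=0$, and start the others at $t_i=\alpha m b_i$. Run Procedure~\ref{proc}. If some agents receive no bundle, multiply their targets by $1-\delta$ and run it again from the beginning.

By Theorem~\ref{thm:main} or Theorem~\ref{thm:improved}, according to the value of $\alpha$, a target is lowered only when $t_i>\alpha\cdot\MMS(i)\ge\alpha b_i$. Hence $t_i\ge(1-\delta)\cdot\alpha\cdot\MMS(i)$ throughout, and each target is lowered at most $\lceil\delta^{-1}\ln m\rceil$ times. So one of the first $1+n\lceil\delta^{-1}\ln m\rceil$ runs serves every agent, and that run gives the required allocation.
\qed\end{proof}

In particular, $\alpha=\frac{10}{27}$ and $\delta=\frac1{100}$ give the fraction $\frac{11}{30}>\frac4{11}$ in polynomial time.

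\section{Conclusion}
The theorem of Li and Vetta follows from one weighted count, and a refinement of that count gives the exact worst-case guarantee $\frac{10}{27}$ of their procedure. Our tight example uses unfavourable tie-breaking and a general hereditary system, whereas their $\frac{40}{107}$ example is a matroid. We do not know whether the guarantee improves for matroids, or under a natural rule for breaking ties.

\end{document}
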